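# Tight Bounds for Learning the Topology and Behavior of a Networked Dynamical System from One Batch of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosenkrantz et al. (2022) showed that one batch of $O(n^2)$ queries reveals the network and the local functions of an $n$-node Boolean dynamical system with symmetric local functions. They also showed that $\Omega(n\log n)$ queries are necessary, even for threshold functions. We close this gap for both classes. The optimal batch size is $\Theta(n^2/\log n)$ for symmetric functions and $\Theta(n^{3/2})$ for threshold functions. Our algorithms are deterministic, apply to every directed or undirected network, and both construct the queries and decode the responses in polynomial time. The matching lower bounds hold even for randomized algorithms on undirected networks.

## 1. Introduction

Contagions, opinions and gene regulation are often modeled by a network whose nodes repeatedly update a binary state according to the states of their neighbors. When all nodes update at once, the model is called a **synchronous dynamical system** (SyDS). An experimenter who knows neither the network nor the update rules can try to infer them by choosing a state for every node and observing one step of the system. In the **batch mode**, all these experiments must be fixed before any outcome is seen.

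Rosenkrantz et al. (2022) studied this problem for symmetric and threshold update rules. Their Theorem 4.1 gives a batch of $O(n^2)$ queries for symmetric rules, and their Theorem 6.1 gives a lower bound of $\Omega(n\log n)$ for threshold rules. These results leave a gap of nearly a factor of $n$, and they do not say whether the two classes differ in difficulty. We show that neither bound is tight for either class, and we determine the correct orders of growth. Logarithms are to base 2.

### 1.1. Contributions

**(1) An optimal algorithm for symmetric-SyDSs.** We learn every symmetric-SyDS from $(2+o(1))\,n^2/\log n$ batch queries (Theorem 4.2). The assumptions and the output are those of the earlier $O(n^2)$ theorem.

**(2) An optimal algorithm for threshold-SyDSs.** We learn every threshold-SyDS from $O(n^{3/2})$ batch queries (Theorem 4.5). No bound on the degrees or thresholds is needed, and a single explicit query set works for all systems on $n$ nodes.

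**(3) Matching lower bounds.** For fixed $\gamma>0$ and large $n$, a randomized batch algorithm with success probability $\gamma$ needs $1.23\,\gamma n^2/\log n$ queries for symmetric-SyDSs and $\gamma n^{3/2}/8$ queries for threshold-SyDSs (Theorem 5.1).

| Local functions | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Symmetric | $\Omega(n\log n)$ | $O(n^2)$ | $\Theta(n^2/\log n)$ |
| Threshold | $\Omega(n\log n)$ | $O(n^2)$ | $\Theta(n^{3/2})$ |

Both algorithms rest on a non-adaptive reduction from inference to coin weighing. For thresholds, a coarse weighing takes fewer queries than a precise one. We exploit this with a scheme that mixes weighings of many precisions and still recovers every edge exactly.

### 1.2. Related Work

The closest work is that of Rosenkrantz et al. (2022), from which we take the model and the idea of an anchor node. Besides the bounds above, they give an adaptive algorithm with $O(n+m\log n)$ queries for networks with $m$ edges. They also give a randomized batch algorithm with $O(n\Delta\log n)$ queries for threshold-SyDSs of maximum degree $\Delta$. Neither bound is subquadratic on dense networks. Adiga et al. (2018) learn local functions on a known network, and Chistikov et al. (2026) study PAC learning of networks from opinion dynamics.

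At a single node, our problem is non-adaptive learning with membership queries, which is surveyed by Bshouty (2017). Hegedüs & Indyk (1997) study parallel learning of zero-one threshold functions, and Abasi et al. (2014) treat larger weights. We know of no earlier subquadratic bound for one round with an unrestricted number of relevant variables and an unknown threshold. Threshold group testing (Damaschke, 2006; van der Hofstad et al., 2026) and generalized group testing (Cheng et al., 2021) usually assume that the test function is known and tune the tests to it. Padding a test with known defectives is a standard device in that area. In our setting, the padding must be discovered from the same batch that uses it.

We borrow several tools. Optimal exact coin weighing is due to Lindström (1965) and Cantor & Mills (1966), and our lower bounds follow the information-theoretic approach that goes back to Erdős & Rényi (1963). Approximate recovery from noisy subset sums was studied by Dinur & Nissim (2003). The Hadamard decoding that we use for it is due to Dwork & Yekhanin (2008); see also Li & Wang (2021). Correcting errors by flipping bits on an expander comes from Sipser & Spielman (1996). The required expansion is a weak form of that obtained by Capalbo et al. (2002). We derive it by placing the expanders of Guruswami et al. (2009) inside a spectral expander, a type of composition also used by Golowich (2024).

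## 2. Preliminaries

### 2.1. Synchronous Dynamical Systems

A SyDS consists of a simple directed or undirected graph on a set $V$ of $n$ nodes, together with a Boolean local function $f_v$ for each node $v$. The inputs of $f_v$ are the states of the nodes in $N[v]$, the set containing $v$ and its neighbors (in-neighbors, if the graph is directed). We identify a configuration with the set $Q\subseteq V$ of nodes in state 1.

In a **symmetric-SyDS**, each $f_v(Q)$ depends only on $|Q\cap N[v]|$. In a **threshold-SyDS**, $f_v(Q)=1$ exactly when $|Q\cap N[v]|\ge\tau(v)$, for an integer $\tau(v)\ge0$.

### 2.2. Query Model

A query is a configuration $Q$, and its response is the vector $(f_v(Q))_{v\in V}$. A batch algorithm knows only $V$ and the class of the local functions, and it submits all its queries together.

The algorithm **learns** a SyDS if, for each node $v$, it reports the value of $f_v$ when $f_v$ is constant, and reports $N[v]$ and the table of $f_v$ otherwise. It therefore finds every directed edge entering a non-constant node, or every undirected edge with a non-constant endpoint. No other edge affects any response.

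### 2.3. Notation and Terminology

A **counting function** on a finite set $U$ has the form $f(Q)=g(|Q\cap X|)$, where $X\subseteq U$ is the **hidden set** and $g:\{0,\dots,|X|\}\to\{0,1\}$. It is a **threshold function** if $g$ is nondecreasing. The **weight** of $A\subseteq U$ is $w(A)=|A\cap X|$.

If $f$ is not constant, then $X$ is exactly the set of variables on which $f$ depends, so $f$ determines $X$ and $g$. In this case we write
$$t=\min\{i: g(i)\ne g(0)\}.$$

A **learner** for either class consists of a fixed family of subsets of $U$ and a decoder. From the values of $f$ on that family, the decoder reports the value of $f$ if $f$ is constant, and reports $(X,g)$ otherwise. A query to a SyDS evaluates all its local functions at once. Hence a learner on $n$ elements learns a SyDS with the same number of queries: we run its decoder once per node.

For disjoint $C,F\subseteq U$, define the **restriction** $f_{C,F}(A)=f(C\cup A)$ for $A\subseteq F$.

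**Observation 2.1.** The restriction $f_{C,F}$ is a counting function on $F$ with hidden set $X\cap F$, and it is a threshold function if $f$ is. If $f$ is non-constant and $w(C)<t\le w(C)+w(F)$, then $f_{C,F}$ is non-constant, since it takes both values $g(t-1)$ and $g(t)$. ∎

## 3. Weighing Schemes and Their Role in Inference

A **weighing scheme** on a set $F$ is a list of pairs $(A_i,s_i)$, where $A_i\subseteq F$ and the **step** $s_i$ is a positive integer, together with a decoder. For every $Y\subseteq F$, the decoder must output $Y$ when given any integers $y_i$ that satisfy
$$\bigl|\,y_i-|A_i\cap Y|\,\bigr|\le s_i-1\quad\text{for all } i .$$
The **cost** of the scheme is $\sum_i 1/s_i$. The scheme is **exact** if every step equals 1.

We first describe the idea of the reduction. Order $U$. As in Rosenkrantz et al. (2022), the **anchor** is the last element of the shortest prefix on which $f$ differs from $f(\emptyset)$. Suppose we know the hidden set inside a segment that contains the anchor. That segment can then serve as a ruler: adding a set $A$ to the prefixes moves the point at which $f$ changes, and the displacement reveals $w(A)$.

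The measurement fails if $A$ is so heavy that this point leaves the ruler. We take all weighed sets from small cells. If a cell is heavy enough to cause a failure, then a suitable restriction of $f$ to that cell is non-constant, and we learn the cell from this restriction instead. The batch prepares for both outcomes and for every choice of the segment.

Let $|U|=n$, and let $a,b$ be positive integers with $b\mid a$ and $a\mid n$. Divide $U$ into consecutive **segments** $I_1,\dots,I_{n/a}$ of size $a$, and divide each segment into **cells** of size $b$. Put $C_p=I_1\cup\dots\cup I_{p-1}$, and let $I_p[j]$ denote the first $j$ elements of $I_p$. Figure 1 lists the queries.

> 1. Query all $n+1$ prefixes of $U$.
> 2. For each $p$, submit the queries of a learner for $f_{C_p,I_p}$.
> 3. For each $p$ and each cell $F$ outside $I_p$:
>
>    (a) Submit the queries of a learner for $f_{C,F}$. Here $C=C_p$ if $F$ comes after $I_p$, and $C=(C_p\cup I_p)\setminus F$ if $F$ comes before $I_p$.
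>
>    (b) For each pair $(A,s)$ of a weighing scheme on $F$, let $B=C_p\cup A$ if $F$ comes after $I_p$, and $B=C_p\setminus A$ otherwise. Query $B\cup I_p[j]$ for $j=a$ and for every multiple $j$ of $s$ with $0\le j<a$.

*Figure 1. The batch that reduces inference to weighing.*

**Lemma 3.1.** *Consider either the class of counting functions or the class of threshold functions. Suppose it has learners with $T(a)$ and $T(b)$ queries on $a$ and $b$ elements. Let $(A_i,s_i)_i$ be a weighing scheme on $b$ elements, required to be exact in the case of counting functions. Then Figure 1 gives a learner on $n$ elements with at most*
$$n+1+\frac na\,T(a)+\frac{n^2}{ab}\Bigl(T(b)+\sum_i\bigl(\lceil a/s_i\rceil+1\bigr)\Bigr)\tag{1}$$
*queries. Apart from calls to the given learners and scheme, its running time is polynomial in $n$ and the length of the scheme.*

**Proof.** The count (1) follows directly from Figure 1. We describe the decoder.

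The weights of the prefixes take every value from $0$ to $|X|$. Step 1 therefore tells us whether $f$ is constant, and it gives $g$ once $X$ is known. It remains to find $X$ when $f$ is non-constant.

Step 1 locates the anchor, say at position $j^*$ of $I_p$. We have
$$w(C_p)<t=w(C_p)+w(I_p[j^*])\le w(C_p)+w(I_p).\tag{2}$$
By Observation 2.1, $f_{C_p,I_p}$ is non-constant, so Step 2 gives $X\cap I_p$. In particular, we know $w(I_p[j])$ for every $j$.

Fix a cell $F$ outside $I_p$. If the restriction in Step 3(a) is non-constant, its learner gives $X\cap F$. Suppose that it is constant. We claim that every set $B$ in Step 3(b) satisfies
$$w(B)<t\le w(B)+w(I_p).\tag{3}$$

- Suppose $F$ comes after $I_p$. Since $w(C_p)<t$, Observation 2.1 forces $w(C_p)+w(F)<t$, and so $w(B)<t$. The second inequality follows from (2) and $B\supseteq C_p$.
- Suppose $F$ comes before $I_p$, and let $C=(C_p\cup I_p)\setminus F$. By (2), $w(C)+w(F)\ge t$, so Observation 2.1 forces $w(C)\ge t$. The second inequality now follows from $B\cup I_p\supseteq C$, and the first from $B\subseteq C_p$.

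Fix a pair $(A,s)$ and its set $B$. Let $j$ be the least queried index with $f(B\cup I_p[j])\ne f(\emptyset)$. We claim that $j$ exists and that
$$t\le w(B)+w(I_p[j])\le t+s-1.\tag{4}$$
By (3), the weights of the queried sets start below $t$ and end at $t$ or above, and consecutive weights differ by at most $s$. If $s=1$, the sequence reaches $t$ exactly, and that is where $f$ first differs from $f(\emptyset)$. If $f$ is a threshold function, it first differs at the first weight that is at least $t$, and the preceding weight is at most $t-1$. This proves (4).

Subtracting the equality in (2) from (4) gives
$$0\le \bigl(w(B)-w(C_p)\bigr)-\bigl(w(I_p[j^*])-w(I_p[j])\bigr)\le s-1 .$$
The first bracket equals $w(A)$ if $F$ comes after $I_p$, and $-w(A)$ otherwise. The second bracket is known. We thus have an integer within $s-1$ of $w(A)$ for every pair $(A,s)$, and the decoder of the scheme returns $X\cap F$. Doing this for every cell determines $X$. ∎

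Take $a=b=1$, with $T(1)=2$ and the scheme that weighs the single element. The lemma then gives a polynomial-time learner with $O(n^2)$ queries, which recovers the bound of Rosenkrantz et al. We call it the **quadratic learner**.

We may always enlarge $U$ with dummy elements. These lie outside $X$ and are deleted from each query before it is submitted.

## 4. Deterministic Learning Algorithms

### 4.1. Symmetric-SyDSs

We use the following classical result.

**Fact 4.1** (Lindström, 1965; Cantor & Mills, 1966). *There is an exact weighing scheme on $b$ elements with $(2+o(1))\,b/\log b$ sets. It can be constructed and decoded in time polynomial in $b$.*

**Theorem 4.2.** *A deterministic polynomial-time algorithm learns every symmetric-SyDS on $n$ nodes, directed or undirected, from a batch of at most $(2+o(1))\,n^2/\log n$ queries.*

**Proof.** Let $q=\lceil\log^2 n\rceil$, $b=\lceil n/q^2\rceil$ and $a=qb$. Pad the ground set to size $q^2b=(1+o(1))n$. Apply Lemma 3.1 with the quadratic learner on segments and cells, and with the scheme of Fact 4.1. There are $q$ segments and $q^2$ cells, so (1) is at most
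$$O(n)+O(qa^2)+O(q^3b^2)+q^3(a+1)\,\frac{(2+o(1))\,b}{\log b}.$$
The two middle terms are $O(n^2/q)=O(n^2/\log^2 n)$. In the last term, $q^3ab=(q^2b)^2=(1+o(1))n^2$ and $\log b=(1-o(1))\log n$. The theorem follows. ∎

### 4.2. Threshold-SyDSs

For threshold functions, Lemma 3.1 allows arbitrary steps, so we seek a scheme of small cost. Our scheme halves the number of errors in a current guess, one stage at a time. When at most $k$ errors remain, steps of order $\sqrt k$ suffice. Later stages need finer steps, but hashing reduces their number of weighings by more than enough to compensate.

Given maps $\varphi_1,\dots,\varphi_D$ on $F$ and a set $W\subseteq F$, call a pair $(u,j)\in W\times[D]$ **shared** if $\varphi_j(u)=\varphi_j(u')$ for some $u'\in W\setminus\{u\}$. Here $[D]=\{1,\dots,D\}$. The next lemma is proved in Section A.1 of the supplement.

**Lemma 4.3.** *Let $|F|=b$ and let $1\le k\le b$ be an integer. In deterministic time polynomial in $b$, one can construct maps $\varphi_1,\dots,\varphi_D:F\to[M]$, with $M$ a power of two, such that:*

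1. *$DM=O\bigl(b\,(k/b)^{3/5}\bigr)$, with an absolute implied constant;*
2. *every $W\subseteq F$ with $|W|\le 2k$ has at most $Dk/8$ shared pairs.*

**Lemma 4.4.** *For every power of two $b$, there is a weighing scheme on $b$ elements with cost $O(\sqrt b)$ and all steps at most $b$. It can be constructed and decoded in deterministic polynomial time.*

**Proof.** There is one stage for each $k=b,b/2,\dots,1$.

*The weighings of stage $k$.* Take the maps of Lemma 4.3. Let $H$ be the $M\times M$ Sylvester–Hadamard matrix, which has entries $\pm1$ and satisfies $H^{\mathsf T}H=MI$. Put $s=\lfloor\sqrt{k/128}\rfloor+1$. For each $j\in[D]$ and $i\in[M]$, weigh the two sets
$$A^{\pm}_{j,i}=\{u\in F: H_{i,\varphi_j(u)}=\pm1\}$$
with step $s$. The cost of the stage is
$$\frac{2DM}{s}=O\Bigl(\frac{b\,(k/b)^{3/5}}{\sqrt k}\Bigr)=O\bigl(\sqrt b\,(k/b)^{1/10}\bigr).$$
Summing this geometric series over the stages gives a total cost of $O(\sqrt b)$.

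*Estimating bucket counts.* Let $Y$ be the unknown set, and call each set $\varphi_j^{-1}(c)$ a **bucket**. Fix $j$, and define $z\in\mathbb Z^M$ by $z_c=|Y\cap\varphi_j^{-1}(c)|$. Subtracting the estimate for $A^-_{j,i}$ from that for $A^+_{j,i}$, for all $i$, gives a vector $Hz+\eta$ with $\|\eta\|_\infty\le2(s-1)$.

Multiply this vector by $H^{-1}$ and round each coordinate to a nearest integer. Before rounding, the squared error is
$$\|H^{-1}\eta\|_2^2=\|\eta\|_2^2/M\le4(s-1)^2 .$$
Each wrongly rounded coordinate contributes at least $1/4$ to it. So for each $j$, at most $16(s-1)^2\le k/8$ buckets receive a wrong count.

*Halving the error.* Suppose we have a guess $\hat Y$ whose error set $Z=Y\triangle\hat Y$ has size at most $k$. **Flag** a bucket if its estimated count differs from the number of elements of $\hat Y$ in it. Then, simultaneously for all $u$, change the membership of $u$ in $\hat Y$ if more than $D/2$ of its $D$ buckets are flagged. We claim that at most $k/2$ errors remain.

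Suppose not. Choose a set $Z'$ of $\lfloor k/2\rfloor+1\le k$ elements that are wrong after the update, and put $W=Z\cup Z'$, so that $|W|\le2k$. Call $(u,j)\in Z'\times[D]$ **misleading** if the $j$-th bucket of $u$ is unflagged although $u\in Z$, or flagged although $u\notin Z$. Every $u\in Z'$ lies in at least $D/2$ misleading pairs.

If $(u,j)$ is not shared with respect to $W$, its bucket contains no element of $Z\setminus\{u\}$. Such a pair can be misleading only if the count of its bucket is wrong. For each $j$, the unshared pairs occupy distinct buckets, so at most $k/8$ of them are misleading. There are also at most $Dk/8$ shared pairs in total. Hence
$$|Z'|\cdot\frac D2\le\frac{Dk}8+\frac{Dk}8,$$
which contradicts $|Z'|>k/2$.

Start with $\hat Y=\emptyset$, which has at most $b$ errors, and decode the stages in order. After stage $k=1$, no error remains. The weighings do not depend on the guesses, so they can all be fixed in advance. ∎

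**Theorem 4.5.** *A deterministic polynomial-time algorithm learns every threshold-SyDS on $n$ nodes, directed or undirected, from a batch of $O(n^{3/2})$ queries.*

**Proof.** By padding, assume that $n$ is a power of two. For $n<2^{12}$, use the quadratic learner. Otherwise, apply Lemma 3.1 recursively with $a=n/2^4$, $b=n/2^{12}$ and the scheme of Lemma 4.4. All steps are at most $a$, so
$$\sum_i(\lceil a/s_i\rceil+1)\le3a\sum_i1/s_i=O(n^{3/2}).$$
By (1), there is an absolute constant $c$ such that the number of queries satisfies
$$T(n)\le 2^4\,T(n/2^4)+2^{16}\,T(n/2^{12})+c\,n^{3/2}.$$
Choose $c'\ge2c$ large enough that $T(n)\le c'n^{3/2}$ in the base cases. By induction,
$$T(n)\le\bigl(2^{4-6}c'+2^{16-18}c'+c\bigr)n^{3/2}\le c'n^{3/2}.$$
The total number of recursive calls obeys the same recurrence with additive term 1, so it is also $O(n^{3/2})$. Each call does polynomial work. No query depends on a response, so the recursion produces a single batch. ∎

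## 5. Lower Bounds for the Batch Mode

When the hidden set is random, the weight of a fixed query is concentrated on about $\sqrt n$ values. The query is informative only if the local function changes value in that range. Choosing the location of the change at random makes this unlikely.

**Theorem 5.1.** *Fix $\gamma\in(0,1]$ and let $n$ be sufficiently large. Consider a randomized batch algorithm that uses at most $\ell$ queries.*

1. *If it learns each symmetric-SyDS on $n$ nodes with probability at least $\gamma$, then $\ell\ge1.23\,\gamma n^2/\log n$.*
2. *If it learns each threshold-SyDS on $n$ nodes with probability at least $\gamma$, then $\ell\ge\gamma n^{3/2}/8$.*

*Both statements hold for undirected graphs and for directed graphs.*

**Proof.** Write $\mathbb H$ for entropy, $\mathbb I$ for mutual information and $h$ for the binary entropy function. Fix a node $v$ and a constant $\alpha\in(0,1)$. Put $N=n-1$ and $K=\lfloor\alpha N-N^{2/3}\rfloor$.

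Let $X$ contain each node other than $v$ independently with probability $\alpha$. Independently, choose $t$ uniformly from $[K]$. The graph consists of the edges between $X$ and $v$, oriented toward $v$ in the directed case. Every node other than $v$ has threshold 0. In part 1, $v$ outputs 1 when exactly $t$ of its inputs are 1. In part 2, it outputs 1 when at least $t$ of its inputs are 1.

Let $\rho$ be the random seed of the algorithm, and let $R$ be the vector of responses at $v$. All other responses equal 1.

*Information needed.* Call $X$ **typical** if $\bigl||X|-\alpha N\bigr|\le N^{2/3}$. This holds with probability $1-o(1)$, and each typical set has probability at most $2^{-(h(\alpha)-o(1))N}$. For typical $X$, we have $1\le t\le|X|$, so $f_v$ is non-constant.

Let $E$ be the event that $X$ is typical and the algorithm reports $N[v]=X\cup\{v\}$. Then $\Pr[E]\ge\gamma-o(1)$. If $X$ were instead drawn independently of $(\rho,t,R)$, the probability of $E$ would be some $\varepsilon\le2^{-(h(\alpha)-o(1))N}$. The data-processing inequality for relative entropy, applied to the indicator of $E$, gives
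$$\mathbb I(X;\rho,t,R)\ge\Pr[E]\log(1/\varepsilon)-1\ge(\gamma h(\alpha)-o(1))N.\tag{5}$$

*Information supplied.* For a fixed query $Q$, let $B=|Q\cap(X\cup\{v\})|$. This is a constant plus a binomial variable with at most $N$ trials. Let $x_{Q,i}$ be the probability that $v$ answers 1 to $Q$ when $t=i$, and put
$$\Lambda=\max_Q\sum_{i=1}^K h(x_{Q,i}).$$
The queries depend only on $\rho$, and $X,t,\rho$ are independent. By subadditivity of entropy,
$$\mathbb I(X;\rho,t,R)\le\mathbb H(R\mid\rho,t)\le\ell\Lambda/K .$$
Combining this with (5),
$$\ell\ge(\gamma\alpha h(\alpha)-o(1))\,N^2/\Lambda.\tag{6}$$

*Part 1.* Here $x_{Q,i}=\Pr[B=i]$. Since $-(1-x)\log(1-x)\le x\log e$,
$$\sum_i h(x_{Q,i})\le\mathbb H(B)+\log e\le\tfrac12\log N+O(1).$$
The last step uses the bound $\mathbb H(B)\le\frac12\log\bigl(2\pi e(\operatorname{Var}B+\frac1{12})\bigr)$ for integer random variables (Cover & Thomas, 2006). By (6), $\ell\ge(2\gamma\alpha h(\alpha)-o(1))\,n^2/\log n$. For $\alpha=0.7$, we have $2\alpha h(\alpha)>1.233$.

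*Part 2.* Here $x_{Q,i}=\Pr[B\ge i]$. With $\mu=\mathbb E B$, Hoeffding's inequality gives
$$\min\{x_{Q,i},1-x_{Q,i}\}\le e^{-2(i-\mu)^2/N}.$$
Using $h(x)\le2\sqrt{x(1-x)}$, we obtain
$$\sum_i h(x_{Q,i})\le2\sum_{i\in\mathbb Z}e^{-(i-\mu)^2/N}\le2\bigl(1+\sqrt{\pi N}\bigr).$$
For $\alpha=1/2$, (6) gives $\ell\ge(\gamma-o(1))\,n^{3/2}/(4\sqrt\pi)$. Since $4\sqrt\pi<8$, the proof is complete. ∎

**Constant local functions are not the source of the difficulty.** The same orders of growth are necessary for undirected systems in which every local function is non-constant. To see this, choose a uniformly random graph on $V$, choose $t$ uniformly from $[\lfloor n/4\rfloor]$, and give every node the rule given to $v$ above. With probability $1-o(1)$, all degrees are at least $n/4$. In that case no local function is constant, and the algorithm must recover the whole graph. The bound in (5) becomes $(\gamma-o(1))\binom n2$, while the $n\ell$ response bits supply at most $n\ell\Lambda/\lfloor n/4\rfloor$ bits. Hence $\ell=\Omega(\gamma n^2/\Lambda)$ again.

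## 6. Summary and Future Work

Learning a SyDS from one batch takes $\Theta(n^2/\log n)$ queries for symmetric local functions and $\Theta(n^{3/2})$ queries for threshold functions. Deterministic polynomial-time algorithms attain both bounds. At any fixed success probability, randomization and unlimited computation save at most a constant factor. The same proofs give these bounds for non-adaptively learning a single symmetric or threshold function of an unknown subset of $n$ variables.

Several questions remain. For symmetric-SyDSs, our bounds place the leading constant for deterministic algorithms between 1.23 and 2. For threshold-SyDSs, the constant in our upper bound is large, and a practical construction would be valuable. It would also be useful to determine the optimal batch size as a function of both $n$ and the maximum degree.

## Technical Supplement

### A.1. Proof of Lemma 4.3

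We use two published constructions.

**Fact A.1** (Margulis–Gabber–Galil graphs; see Hoory et al., 2006, Section 8). *For every positive integer $\nu$, there is an explicit 8-regular undirected multigraph on $\nu^2$ vertices whose random-walk matrix has all nontrivial eigenvalues at most $5\sqrt2/8$ in absolute value.*

**Fact A.2** (Guruswami et al., 2009). *Fix $\xi,\varepsilon>0$. For all integers $2\le K\le L$, there is a polynomial-time computable map $\Gamma:[L]\times[D']\to[M']$ with $D'=(\log 2L)^{O(1)}$ and $M'\le D'^2K^{1+\xi}$, such that*
$$|\Gamma(S\times[D'])|\ge(1-\varepsilon)D'|S|$$
*for every $S\subseteq[L]$ with $|S|\le K$.*

Set
$$\delta=k/b,\qquad d=128,\qquad\beta=\bigl(\delta/(4d^4)\bigr)^{1/3},\qquad\theta=2\delta/\beta=O(\delta^{2/3}).$$
Choose an absolute constant $\delta_0\in(0,1/2]$ such that $\theta\le1$ whenever $\delta<\delta_0$. If $\delta\ge\delta_0$, a single injective map with $M\le2b$ proves the lemma. So assume $\delta<\delta_0$.

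Let $j_0$ be the least integer with $(5\sqrt2/8)^{j_0}\le\beta$. Put $r=8^{j_0}$ and $L=\min\{b,r^{d-1}\}$. Since $1/\beta\le r\le\beta^{-O(1)}$ and $b\ge1/\delta$, there is an absolute constant $c$ with
$$1/\delta\le L\le\delta^{-c}.$$
In particular, $\theta L\ge2\delta L\ge2$.

**Step 1: spreading $W$ over small blocks.** We construct $d$ partitions of $F$, each into at most $4b/L$ blocks of size at most $L$. Given $W$ with $|W|\le2k$, call a block **heavy** if it contains more than $\theta L$ elements of $W$. The partitions will have the following property for every such $W$:

> (∗) There are at most $8k$ pairs $(u,i)\in W\times[d]$ for which the block of $u$ in partition $i$ is heavy.

If $L=b$, let each partition have one block. This block is not heavy, since $\theta b\ge2k$.

Otherwise $L=r^{d-1}<b$. Take the $j_0$-th power of the graph of Fact A.1 on $N=\lceil\sqrt{b/L}\,\rceil^2$ vertices, so that $b/L\le N\le4b/L$. This graph is $r$-regular, and its walk matrix $P$ has all nontrivial eigenvalues at most $\beta$ in absolute value. It has $NL$ walks with $d-1$ edges, counted with multiplicity. Identify $F$ with any $b$ of these walks, and let partition $i$ group them by their $i$-th vertex. Each block has at most $L$ elements.

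Each partition has at most $2k/(\theta L)=\beta b/L\le\beta N$ heavy blocks. Let $\Pi_i$ be the coordinate projection onto the vertices that index the heavy blocks of partition $i$, and let $\mathbf u$ be the unit vector with equal positive entries. Then $\|\Pi_i\mathbf u\|\le\sqrt\beta$, and $\|P^m-\mathbf u\mathbf u^{\mathsf T}\|\le\beta$ for every $m\ge1$. Consequently $\|\Pi_iP^m\Pi_{i'}\|\le2\beta$.

For positions $i_1<i_2<i_3$, the fraction of all walks that visit a heavy block's vertex at each of these positions is therefore
$$\mathbf u^{\mathsf T}\Pi_{i_1}P^{i_2-i_1}\Pi_{i_2}P^{i_3-i_2}\Pi_{i_3}\mathbf u\le\sqrt\beta\,(2\beta)^2\sqrt\beta=4\beta^3 .$$
There are at most $4b$ walks, so at most $16d^3\beta^3b$ elements lie in three or more heavy blocks. These elements contribute at most $16d^4\beta^3b=4k$ pairs to (∗). The other elements of $W$ contribute at most $2|W|\le4k$ pairs. This proves (∗).

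**Step 2: hashing within each block.** Apply Fact A.2 with $K=\lceil\theta L\rceil$, $\varepsilon=1/64$ and $\xi=1/(30c)$. Note that $2\le K\le\min\{L,2\theta L\}$. Number the elements of each block by distinct members of $[L]$.

For $(i,j)\in[d]\times[D']$, let $\varphi_{i,j}(u)$ be the pair consisting of the block of $u$ in partition $i$ and the value $\Gamma(x,j)$, where $x$ is the number of $u$ in that block. This gives $D=dD'$ maps. After rounding the size of the range up to a power of two, we have $M\le(8b/L)M'$. Hence
$$DM=O\bigl(b\,\theta\,L^{\xi}D'^3\bigr)\le b\,\delta^{2/3-1/30}\,(\log(2/\delta))^{O(1)}=O\bigl(b\,\delta^{3/5}\bigr).$$
This is the first assertion of the lemma. All the objects involved can be constructed in time polynomial in $b$.

For the second assertion, note that two elements can collide under $\varphi_{i,j}$ only if they lie in the same block of partition $i$. By (∗), heavy blocks contribute at most $8kD'=Dk/16$ shared pairs.

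Now consider a block that is not heavy, and let $S\subseteq[L]$ be the set of numbers of its elements in $W$, so that $|S|\le K$. Under any map $\psi$, at most $2(|S|-|\psi(S)|)$ elements of $S$ have the same image as another element of $S$. By Fact A.2,
$$\sum_{j\in[D']}|\Gamma(S\times\{j\})|\ge(1-\varepsilon)D'|S|,$$
so this block contributes at most $2\varepsilon D'|S|$ shared pairs. Summing over all such blocks of the $d$ partitions gives at most $2\varepsilon D|W|\le Dk/16$.

The total number of shared pairs is therefore at most $Dk/8$. ∎
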